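# On the Secure Degrees of Freedom of the $K$-User Gaussian Interference Channel with Uncertain Direct Gains

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper considers the $K$-user Gaussian interference channel in which the transmitters know the cross gains exactly but the direct gains only to finite precision. The direct gains vary independently from slot to slot with bounded densities, and all gains are bounded away from zero and infinity. For almost all values of the known gains, the secure degrees of freedom (DoF) region is determined in three models: confidential messages, an external eavesdropper with known gains, and an external eavesdropper with uncertain gains. The largest symmetric secure DoF per user are $\frac{K-2}{2K-2}$, $\frac{K-1}{2K}$ and $\frac{K-2}{2K}$, respectively. These are the three values that Koyluoglu, El Gamal, Lai and Poor achieved in 2008, each of which was later surpassed by cooperative jamming. The new converse shows that all three improvements disappear under any fixed amount of such uncertainty in the direct gains.

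## I. INTRODUCTION

The secure degrees of freedom (DoF) of interference networks are now well understood when the legitimate gains are known exactly. Koyluoglu, El Gamal, Lai and Poor [1], [2] combined the interference alignment scheme of [3] with secrecy pre-coding, that is, random binning. They achieved $\frac{K-2}{2K-2}$ secure DoF per user with confidential messages. Against an external eavesdropper they achieved $\frac{K-1}{2K}$ with its channel state information (CSI), and $\frac{K-2}{2K}$ without it. Structured jamming was subsequently found to be useful [4], and all three values were improved. Xie and Ulukus showed that the optimum in the first two models is $\frac{K-1}{2K-1}$ [5] and found the whole region [6]. Mukherjee, Xie and Ulukus showed that the optimum in the third is $\frac{K-1}{2K}$ [7].

The two generations of schemes use different channel knowledge. The beamformers in [1] are built without the direct gains. In [5], [7], each transmitter also aligns its jamming with the interference at *its own* receiver, which requires its direct gain. We therefore ask whether the schemes of [1] are optimal for the channel knowledge that they use. The closest results we know of concern networks in which the interfering links are imprecise. There the sum DoF collapse to one even without secrecy [8], and Chan and Jafar showed, using sum-set inequalities of the kind developed in [9], that structured jamming loses its advantage in the two-user Z channel [10]. These results do not answer our question, since exact cross gains leave interference alignment available.

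In this work, we show that all three values of [1] are optimal when the direct gains carry independent bounded-density uncertainty in each slot. We also determine the three secure DoF regions. The converse holds for all codes and all nonzero known gains. Achievability holds for almost all known gains and any number of frequency slots. The converse starts from the aligned images estimate of [8] and uses it to locate the signal levels on which two users jam each other. We then show that a nearly optimal code has almost no such levels. Direct gains that are unknown but constant over the whole codeword are not covered.

## II. SYSTEM MODEL

*A. $K$-User Gaussian Interference Channel with Confidential Messages*

Let $K\ge2$ and $\mathcal K=\{1,\dots,K\}$. In frequency slot $f\le F$ and time slot $t\le n$, receiver $i$ observes the real signal

$$Y_i(f,t)=\sum_{k=1}^K h_{ik}(f,t)X_k(f,t)+Z_i(f,t),\tag{1}$$

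where the noises are independent $\mathcal N(0,1)$. All gains have magnitude in $[1/\Delta,\Delta]$ for some $\Delta$. They are of two kinds.

- A *known* gain is a constant $h_{ik}(f)$ available at every node.
- An *uncertain* gain has a density bounded by $\Gamma\ge1$. The uncertain gains are mutually independent over $(i,k,f,t)$, identically distributed in $t$, and independent of the messages, inputs and noises. The transmitters know only their laws. Their values, collectively denoted by $G$, are available at all receiving nodes.

The cross gains are known and the direct gains $h_{kk}$ are uncertain. For example, a direct gain may be a known nominal value plus an arbitrarily small uniform perturbation.

Transmitter $k$ maps a uniform message $W_k\in\{1,\dots,M_k\}$ to an input $\mathbf X_k$ of average power at most $P$, using arbitrary private randomness. The messages and the private randomness of different users are independent. The tuple $(R_1,\dots,R_K)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code has $\frac1{nF}\log M_k\ge R_k-\epsilon$, error probabilities at most $\epsilon$, and

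$$\frac1{nF}I(W_{\mathcal K-i};\mathbf Y_i\mid G)\le\epsilon\tag{2}$$

for every $i\in\mathcal K$. The secure DoF region is the closure of the set of limits $\eta_k=\lim_{P\to\infty}R_k(P)/(\frac12\log P)$ of achievable tuples. Logarithms are binary, and we write $\eta(\mathcal S)=\sum_{k\in\mathcal S}\eta_k$, with the same convention for other vectors.

*B. $K$-User Gaussian Interference Channel with an External Eavesdropper*

Here an additional node observes (1) with $i=e$. Condition (2) is imposed only for $i=e$, with $\mathcal K-e=\mathcal K$. The gains $h_{ek}$ are either all known (model EK) or all uncertain (model EU). We call the model of Section II.A model CM. In each model, a node for which (2) is imposed is called an *eavesdropping node*.

## III. THE $K$-USER GAUSSIAN INTERFERENCE CHANNEL WITH CONFIDENTIAL MESSAGES

We begin with an informal count for three users. In [1], each input has dimension $\frac12$. The two interferers overlap at each receiver, and each spends half of its dimension on randomization. This leaves $\frac14$ per user. In [5], each input has dimension $\frac35$, of which $\frac15$ is jamming. The desired signal and the interference then fit into one dimension only because the jamming part of the former lies inside the latter.

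An uncertain direct gain prevents this overlap until the receiver's space is full. Two users whose dimensions add to more than one should therefore jam each other. The difficulty is that a general code may overload only some slots and amplitude levels, chosen according to the codewords, and resolve them using the others. The following theorem shows that this does not help. Define

$$\alpha(\eta)=\min\Big\{\tfrac12,\;1-\max_k\eta_k\Big\}.$$

*Theorem 1:* In model CM, for every $F\ge1$ and almost all cross gains, the secure DoF region consists of the $\eta\ge0$ satisfying

$$\eta_k+\eta_l\le1\quad(k\ne l)\tag{3}$$

and $\eta(\mathcal K-i)\le(K-2)\,\alpha(\eta)$ for every $i\in\mathcal K$.

*Proof:* The converse follows from Proposition 5 below. Achievability is proved in Sections VI.E and VI.F. ∎

Adding the $K$ secrecy inequalities gives the following.

*Corollary 2:* Under the same assumptions, the sum secure DoF is $\frac{K(K-2)}{2K-2}$. It is attained by $\eta_k=\frac{K-2}{2K-2}$ for all $k$.

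## IV. THE $K$-USER GAUSSIAN INTERFERENCE CHANNEL WITH AN EXTERNAL EAVESDROPPER

Suppose, as above, that no two inputs overload each other. An eavesdropper with known gains can be held to the dimension of the largest input. An eavesdropper with uncertain gains sees at least the dimensions of the two largest. The remaining $K-1$ or $K-2$ inputs determine how much can be kept secret.

*Theorem 3:* In model EK, for every $F\ge1$ and almost all known gains, the secure DoF region consists of the $\eta\ge0$ satisfying (3) and $\eta(\mathcal K)\le(K-1)\,\alpha(\eta)$. The largest symmetric value is $\frac{K-1}{2K}$.

*Theorem 4:* In model EU, for every $F\ge1$ and almost all cross gains, the secure DoF region consists of the $\eta\ge0$ satisfying (3) and $\eta(\mathcal K)\le(K-2)\,\alpha(\eta)$. The largest symmetric value is $\frac12-\frac1K$.

*Proof:* Both theorems follow from Proposition 5 and Sections VI.E and VI.F. ∎

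With exact direct gains, the regions of CM and EK coincide [6]. The region of Theorem 3 is that common region cut by the single inequality $\eta(\mathcal K)\le\frac{K-1}2$. The region of Theorem 1 is strictly smaller.

To treat the three models together, let $q=K-1$ in model EK and $q=K-2$ otherwise. Each region is then described by $\eta\ge0$ and the linear inequalities

$$\eta_k+\eta_l\le1,\qquad \eta(\mathcal K-i)\le\frac q2,\qquad \eta(\mathcal K-i)+q\eta_j\le q,\tag{4}$$

where $k\ne l$, $j\in\mathcal K$, and $i$ is an eavesdropping node.

*Proposition 5:* Let $L=\lceil\frac12\log P\rceil\ge2$ and $\ell=\log(L\Gamma)\le L$. Let $\sum_k\mu_k\eta_k\le\theta$ be any inequality in (4). For all values of the known gains, every achievable rate tuple satisfies

$$\sum_k\mu_kR_k\le\theta L+c\sqrt{L\ell},$$

where $c$ depends only on $K$ and $\Delta$.

*Proof:* See Sections VI.A–VI.D. ∎

In particular, the outer bounds remain valid when the CSI improves with the power, as long as $\Gamma=P^{o(1)}$.

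## V. CONCLUSIONS

We have determined the secure DoF regions of three $K$-user interference models, for almost all known gains, when the direct gains have independent bounded-density uncertainty in every slot. Interference alignment with secrecy pre-coding is optimal throughout each region, and the symmetric points are those of [1]. The additional secure DoF of [5], [7] thus depend on precise knowledge of the direct gains. Whether the same holds for unknown direct gains that stay constant in time remains open.

## VI. APPENDIX

*A. Quantized Configurations*

In Sections VI.A–VI.D, $c$ denotes constants depending only on $K$ and $\Delta$. For a system with $N$ slots, $A\lesssim B$ means $A\le B+cN\ell$, and $A\approx B$ means that both $A\lesssim B$ and $B\lesssim A$. All entropies and mutual informations are conditioned on $G$. Products of vectors are taken slot by slot.

A *profile* is a vector $\rho\in\{0,\dots,L\}^N$, and $|\rho|=\sum_s\rho_s$. For $v\in\mathbb R^N$, define

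$$[v]_\rho=\Big(\rho,\ \big(\lfloor2^{\rho_s}v(s)\rfloor\big)_{s\le N}\Big).$$

A tuple of vectors is quantized componentwise. A *configuration* consists of the following.

1) A number $N$ of slots and gains $h_{jk}(s)$, which are arbitrary constants or independent uncertain gains as the model prescribes, with the given $\Delta$ and $\Gamma$.

2) Independent finite-valued *user variables* $(W_k,x_k)$, $k\in\mathcal K$, with $x_k\in[0,1)^N$, independent of $G$.

3) A profile $\rho$ that is a function of all the user variables.

Put $y_j=\sum_kh_{jk}x_k$. Fix an eavesdropping node $i$, let $\mathcal A=\mathcal K-i$, and define the rates, leakage and size of the configuration by

$$r_k=I(W_k;[y_k]_\rho),\qquad \Lambda=I(W_{\mathcal A};[y_i]_\rho\mid W_{\mathcal K\setminus\mathcal A}),\qquad S=\mathbb E|\rho|.$$

We use four facts, in which $\sigma\le\rho$ are profiles that are functions of the user variables.

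(a) A profile has entropy at most $N\log(L+1)\approx0$. It can therefore be added to any conditioning.

(b) Suppose $v$ is a linear combination of at most $K$ vectors $v_j$, with coefficients determined by $G$ and bounded by $\Delta^2$. Then $H([v]_\rho\mid([v_j]_\rho)_j)\approx0$, since only boundedly many values remain in each slot.

(c) We have $H([v]_\sigma\mid[v]_\rho)\approx0$ and $H([v]_\rho\mid[v]_\sigma)\lesssim\mathbb E|\rho-\sigma|$. If the entries of $v$ are bounded by $K\Delta$, then $H([v]_\rho)\lesssim S$. These follow from (a) by counting.

(d) Let $U$ collect the variables of some users and $O$ those of the others. If $B$ and $B'$ are discrete functions of $(U,G,\rho,\sigma)$, then $H(B\mid B',O)\approx H(B\mid B')$. This follows from (a) and $I(U;O\mid\rho,\sigma)\le H(\rho,\sigma)$.

*B. The Entropy of an Uncertain Combination*

Let $v=(v_1,\dots,v_J)$, $J\le K$, be finite-valued random vectors in $\mathbb R^N$ with entries in a half-open interval of length one. Call $y=\sum_ja_jv_j$ an *uncertain combination* if the following hold. The entries $a_j(s)$ are mutually independent, independent of $v$, and have magnitudes in $[1/\Delta,\Delta]$. For all $j$ but at most one, they have densities bounded by $\Gamma$. For a profile $\tau$, put

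$$\pi_\tau(u)=\Pr\{|v_j(s)-u_j(s)|\le2^{-\tau_s}\text{ for all }j,s\}.$$

The collision estimate in the next proof is that of [8]. The minimum over scales is analogous to the dimension profiles of [11].

*Lemma 6:* For a deterministic profile $\rho$,

$$H([y]_\rho\mid a)\gtrsim\mathbb E\min_{\tau\le\rho}\big\{-\log\pi_\tau(v)+|\rho-\tau|\big\}.$$

*Proof:* Fix two values $u,u'$ of $v$ and let $D_s=\max_j|u_j(s)-u'_j(s)|<1$. Let $\tau_s$ be the largest integer in $[0,\rho_s]$ with $D_s\le2^{-\tau_s}$. We claim that the quantized images of $u$ and $u'$ agree in slot $s$ with probability at most

$$8K\Delta^2\Gamma\,2^{-(\rho_s-\tau_s)}.\tag{5}$$

This is trivial if $\tau_s=\rho_s$, so assume $D_s>2^{-\tau_s-1}$. If some index $j$ whose coefficient has a bounded density satisfies $|u_j(s)-u_j'(s)|\ge D_s/(2K\Delta^2)$, conditioning on the other coefficients gives (5). Otherwise the maximum is attained at the exceptional index, and the two images differ by at least $D_s/(2\Delta)$. Agreement then forces $2^{\rho_s-\tau_s}<4\Delta$, in which case (5) exceeds one.

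Now draw $u'$ from the law of $v$, multiply (5) over the slots, and group the values of $u'$ by $\tau$. The probability, over $u'$ and $a$, that $u'$ has the same quantized image as $u$ is at most

$$\big(8K\Delta^2\Gamma(L+1)\big)^N\max_{\tau\le\rho}\pi_\tau(u)\,2^{-|\rho-\tau|}.$$

Since $H([y]_\rho\mid a)=\mathbb E_{u,a}[-\log\Pr_{u'}\{\text{same image}\}]$, Jensen's inequality over $a$ completes the proof. ∎

In a configuration, write $x_{kl}=(x_k,x_l)$ and $y_j^{kl}=h_{jk}x_k+h_{jl}x_l$ for $k\ne l$. This combination is uncertain for $j\in\{k,l\}$, and also for $j=e$ in model EU.

*Lemma 7:* Let $V$ be a function of the user variables. There is a profile $\sigma\le\rho$, also a function of the user variables, such that every uncertain $y_j^{kl}$ satisfies

$$H([y_j^{kl}]_\rho\mid V)\approx H([x_{kl}]_\sigma\mid V)+\mathbb E|\rho-\sigma|.\tag{6}$$

In particular, the left side is the same, up to $\approx$, for all such $j$.

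*Proof:* Condition on a value of $(V,\rho)$ and apply Lemma 6 to the conditional law of $x_{kl}$. Let $\sigma$ be a minimizing $\tau$. It depends on $(V,\rho,x_{kl})$ but not on $j$.

To each pair consisting of a profile $\tau$ and one of its quantization cells, assign the probability of that cell enlarged threefold in each of its $2N$ coordinates. These weights add to at most $9^N(L+1)^N$. The weight of $[x_{kl}]_\sigma$ is at least $\pi_\sigma(x_{kl})$. Gibbs' inequality therefore gives

$$H([x_{kl}]_\sigma\mid V,\rho)\lesssim\mathbb E[-\log\pi_\sigma(x_{kl})].$$

With Lemma 6 and (a), this proves $\gtrsim$ in (6). The reverse inequality follows from (b) at profile $\sigma$ and (c). ∎

*C. Removing the Jammed Levels*

Call a configuration *decodable* if $H(W_m\mid[y_m]_\rho)\le N$ for all $m\in\mathcal K$.

*Lemma 8:* Fix $k\ne l$. Take $\sigma$ from Lemma 7 with $V=(W_k,W_l)$, and put $b=\mathbb E|\rho-\sigma|$. Let primes refer to the configuration with $\rho$ replaced by $\sigma$.

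1) We have $\Lambda'\lesssim\Lambda$. Moreover, $r_m-r_m'\lesssim0$ for $m\in\{k,l\}$, and $r_m-r_m'\lesssim b/2$ for all other $m$.

2) If the original configuration is decodable, then $H([x_{kl}]_\rho\mid[y_j^{kl}]_\rho)\lesssim b$ for every uncertain $y_j^{kl}$.

*Proof:* The bound on $\Lambda'$ follows from (c). So does

$$r_m-r'_m\le I(W_m;[y_m]_\rho\mid[y_m]_\sigma)\lesssim b-H([y_m]_\rho\mid[y_m]_\sigma,W_m).\tag{7}$$

For $m\in\{k,l\}$, (6) gives

$$H([y_m^{kl}]_\rho\mid[x_{kl}]_\sigma,V)\gtrsim b.\tag{8}$$

Let $O$ collect the variables of the users other than $k$ and $l$. By (a), (b) and (d),

$$H([y_m]_\rho\mid[y_m]_\sigma,W_m)\gtrsim H([y_m]_\rho\mid[x_{kl}]_\sigma,V,O)\approx H([y_m^{kl}]_\rho\mid[x_{kl}]_\sigma,V)\gtrsim b.$$

Hence $r_m-r'_m\lesssim0$ for these two users.

Next, (8) and (b) give $H([x_{kl}]_\rho\mid[x_{kl}]_\sigma)\gtrsim b$. One of the two users, say $k$, therefore has $H([x_k]_\rho\mid[x_k]_\sigma)\gtrsim b/2$. Let $O_k$ collect the variables of all users except $k$. For $m\notin\{k,l\}$,

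$$H([y_m]_\rho\mid[y_m]_\sigma,W_m)\gtrsim H([y_m]_\rho\mid[x_k]_\sigma,O_k)\approx H([x_k]_\rho\mid[x_k]_\sigma)\gtrsim b/2.$$

With (7), this proves part 1.

For part 2, facts (d) and (b) and decodability give

$$H(W_k\mid[y_k^{kl}]_\rho)\approx H(W_k\mid[y_k^{kl}]_\rho,O)\lesssim H(W_k\mid[y_k]_\rho)\approx0.$$

Apply Lemma 7 once with trivial conditioning and once with conditioning on $W_k$. It shows that $I(W_k;[y]_\rho)$ is the same, up to $\approx$, for all uncertain $y=y_j^{kl}$. Thus $H(W_k\mid[y]_\rho)\approx0$ for each such $y$, and likewise $H(W_l\mid[y]_\rho)\approx0$. Using (b), (c) and (6),

$$\begin{aligned}H([x_{kl}]_\rho\mid[y]_\rho)&\approx H([x_{kl}]_\rho\mid[y]_\rho,V)\approx H([x_{kl}]_\rho\mid V)-H([y]_\rho\mid V)\\&\lesssim\big(H([x_{kl}]_\sigma\mid V)+2b\big)-\big(H([x_{kl}]_\sigma\mid V)+b\big)=b.\qquad∎\end{aligned}$$

*D. Proof of Proposition 5*

Let $i$ be the eavesdropping node in the chosen inequality. For the first inequality in (4), take any eavesdropping node. Since $q\ge K-2$, every inequality in (4) satisfies

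$$\frac12\sum_{m\notin\{k,l\}}\mu_m\le\theta\qquad\text{for all }k\ne l.\tag{9}$$

Fix $\varepsilon\in(0,1]$ and define

$$\Psi=\sum_k\mu_kr_k-\Lambda-(\theta+\varepsilon)S,\qquad M=\sup\frac\Psi N,$$

where the supremum is over all configurations. It is finite by (c). We show that $M\le c\ell/\varepsilon$ by studying a near-maximizer. The general method of testing an entropic extremizer against its products and conditionings is familiar from [12], [13].

*Step 1: Some decodable configuration has $\Psi\ge N(M-1)$.* Start with a configuration having $\Psi\ge N(M-\frac12)$, and take $p$ independent copies of it. The Slepian–Wolf theorem [14] allows a finite source to be recovered from a hash and side information at any rate above its conditional entropy. Hence, for $\delta>0$ and large $p$, there are functions $V_k$ of $W_k^p$ with

$$H(V_k)\le p\big(H(W_k\mid[y_k]_\rho)+\delta\big),\qquad H\big(W_k^p\mid V_k,[y_k]_\rho^p\big)\le p\delta.$$

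Conditioning on a value $v$ of $(V_1,\dots,V_K)$ keeps the users independent of each other and of $G$. It therefore yields a configuration with $pN$ slots.

Average over $v$. The rates are at least $p(r_k-2\delta)$ and the size is $pS$. The leakage is at most $p\Lambda$ by the chain rule, since each $V_k$ is a function of $W_k^p$. The sum $E_v$ of the $K$ entropies in the definition of decodability averages at most $Kp\delta$.

For small $\delta$, some $v$ thus has $\Psi_v-E_v\ge pN(M-1)$. Since $\Psi_v\le pNM$, we get $E_v\le pN$. This is the required configuration, and we work with it in Steps 2 and 3.

*Step 2: It has few jammed levels.* For any pair of users, Lemma 8.1, (9) and $S'=S-b$ give

$$\Psi'\gtrsim\Psi-\theta b+(\theta+\varepsilon)b=\Psi+\varepsilon b.$$

On the other hand, $\Psi'\le NM\le\Psi+N$. Hence $b\le cN\ell/\varepsilon$. From now on, $b$ denotes the largest value over all pairs.

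*Step 3: Counting dimensions.* This step is modeled on the secrecy penalty argument of [5]. Put $H_k=H([x_k]_\rho)$. By (b) and independence, $r_k\lesssim I(W_k;[x_k]_\rho\mid O_k)\le H_k$. By (d), Lemma 8.2 and (c),

$$H_k+H_l\approx H([x_{kl}]_\rho)\lesssim H([y_k^{kl}]_\rho)+b\lesssim S+b.\tag{10}$$

Relabel the users so that $H_1\ge H_2\ge\cdots$. Decodability and (b) give

$$r(\mathcal A)-\Lambda\le H(W_{\mathcal A}\mid[y_i]_\rho,W_{\mathcal K\setminus\mathcal A})\lesssim H\big([x_1]_\rho,\dots,[x_K]_\rho\mid[y_i]_\rho\big).$$

Choose a set $\mathcal B$ of $K-q$ users as follows: $\{1\}$ in model EK, $\{1,2\}$ in model EU, and a pair containing both $1$ and $i$ in model CM. Given $[y_i]_\rho$ and the quantized inputs outside $\mathcal B$, the quantized inputs in $\mathcal B$ have entropy $\lesssim b$. In model EK this is (b). In the other two models it follows from (b) and Lemma 8.2, because node $i$ sees an uncertain combination of the pair $\mathcal B$. The $q$ inputs outside $\mathcal B$ each have entropy at most $H_2$, so

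$$r(\mathcal A)-\Lambda\lesssim qH_2+b.\tag{11}$$

By (10), $2H_2\lesssim S+b$, and $H_2+r_j\lesssim H_2+H_1\lesssim S+b$ for every $j$. Together with (10) and (11), these give

$$\sum_k\mu_kr_k-\Lambda\lesssim\theta S+Kb$$

for each of the three types of inequality in (4). Thus $N(M-1)\le\Psi\lesssim Kb$, and $M\le c\ell/\varepsilon$. Taking $\varepsilon=\sqrt{\ell/L}$, we conclude that *every* configuration satisfies

$$\sum_k\mu_kr_k-\Lambda\le N\big(\theta L+c\sqrt{L\ell}\big).\tag{12}$$

*Step 4: Returning to the Gaussian channel.* Given a code, let $N=nF$, $\rho=(L,\dots,L)$, and

$$\bar{\mathbf X}_k=\lfloor2^{-L}\mathbf X_k\rfloor,\qquad x_k=2^{-L}\lfloor\mathbf X_k\rfloor-\bar{\mathbf X}_k.$$

This defines a configuration. The power constraint bounds the average second moment of the integer vector $\bar{\mathbf X}_k$, so $H(\bar{\mathbf X}_k)\le cN$. We can write

$$\mathbf Y_j=2^L\sum_kh_{jk}\bar{\mathbf X}_k+\lfloor2^Ly_j\rfloor+\tilde{\mathbf Z}_j,$$

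where $\tilde{\mathbf Z}_j-\mathbf Z_j$ is a function of the inputs and gains with entries bounded by $K\Delta+1$. Consequently,

$$I(W_k;\mathbf Y_k)\le r_k+H(\bar{\mathbf X}_{\mathcal K})+h(\tilde{\mathbf Z}_k)-h(\mathbf Z_k)\le r_k+cN.$$

Also, $\mathbf Y_i$, $\bar{\mathbf X}_{\mathcal K}$ and $\lfloor\tilde{\mathbf Z}_i\rfloor$ determine $\lfloor2^Ly_i\rfloor$, and $H(\lfloor\tilde{\mathbf Z}_i\rfloor)\le cN$. Hence

$$\Lambda\le I(W_{\mathcal A};\mathbf Y_i)+H(W_{\mathcal K\setminus\mathcal A}\mid\mathbf Y_i)+cN.$$

The set $\mathcal K\setminus\mathcal A$ is empty or equals $\{i\}$. Fano's inequality, (2) and (12) now prove the proposition. ∎

*E. Aligned Signal Sets*

We code separately in each frequency slot, so take $F=1$. If $q=0$ the region is $\{0\}$, so assume $q\ge1$. For $\alpha\in(0,\frac12]$, give the inputs the dimensions

$$\xi_1=1-\alpha,\qquad \xi_k=\alpha\quad(k\ge2).$$

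Put $\kappa_i=1-\xi_i$ for $i\in\mathcal K$. Put $\kappa_e=1-\alpha$ in model EK and $\kappa_e=1$ in model EU. Every eavesdropping node then satisfies

$$\xi(\mathcal K-i)-\kappa_i=q\alpha.\tag{13}$$

For independent scalar inputs, let $f_i(\mathcal T)=I(X_{\mathcal T};\sum_{k\in\mathcal T}h_{ik}X_k+Z_i\mid G)$. This function is nondecreasing in $\mathcal T$, and it differs from $H(\lfloor\sum_{k\in\mathcal T}h_{ik}X_k\rfloor\mid G)$ by at most an absolute constant.

We use real interference alignment [15]. The Diophantine input is the theorem of Kleinbock and Margulis [16] that nondegenerate manifolds are extremal, in the following form. At almost every point, and for every set of $D$ distinct monomials containing $1$, there is a $c>0$ such that every nontrivial integer combination of them with coefficients bounded by $Q$ has magnitude at least $cQ^{-D}$. Constants in this subsection may depend on everything except $P$.

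*Lemma 9:* Let $\alpha=1/u$ for an integer $u\ge2$, and let $\delta>0$. For almost all known gains and all large $P$, there are independent finite-valued inputs with $|X_k|\le\sqrt P$ such that

$$\big|f_i(\mathcal T)-L\min\{\kappa_i,\xi(\mathcal T)\}\big|\le\delta L\tag{14}$$

for every receiving node $i$ and every $\mathcal T\subseteq\mathcal K-i$, and

$$f_i(\mathcal K)\ge(1-\delta)L\qquad(i\in\mathcal K).\tag{15}$$

*Proof:* Let $\mathcal I=\{2,\dots,K\}$, with $e$ added in model EK. Set $\beta_1=1$. For $i\in\mathcal I$ and $k\in\mathcal K\setminus\{1,i\}$, write

$$\frac{h_{ik}}{h_{i1}h_{1k}}=\sum_{j=1}^{u-1}a_{ikj}\beta_j,$$

where the $\beta_j$ and $a_{ikj}$ with $j\ge2$ are free and the equation defines $a_{ik1}$. If the known gains and the free numbers have a joint density, then so does $(a,\beta_2,\dots,\beta_{u-1})$. By Fubini's theorem, for almost all known gains we may fix the free numbers so that the Diophantine bound holds at this point.

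Let $\nu\ge1$ be the number of variables $a_{ikj}$. For an integer $m$, put

$$D=(m+1)^\nu,\qquad \lambda=\frac{m^\nu}{D+1},\qquad Q=\big\lfloor2^{\alpha L/(D+1)}\big\rfloor.$$

Let $U_2,\dots,U_K$ and $U_{11},\dots,U_{1,u-1}$ be random polynomials in the $a_{ikj}$, of degree less than $m$ in each variable. All their coefficients are independent and uniform on $\{-Q,\dots,Q\}$. With $A=\gamma2^L/Q$ and a small constant $\gamma>0$, set

$$X_1=A\sum_j\beta_jU_{1j},\qquad X_k=\frac{A\,U_k}{h_{1k}}\quad(k\ge2).$$

The sum $T_i=\sum_{k\in\mathcal K-i}h_{ik}X_k$ equals $A\sum_{k\ge2}U_k$ for $i=1$. For $i\in\mathcal I$ it equals

$$T_i=Ah_{i1}\sum_j\beta_j\Big(U_{1j}+\sum_{k\notin\{1,i\}}a_{ikj}U_k\Big).\tag{16}$$

These sums involve at most $D$ and $(u-1)D$ monomials, respectively, with coefficients bounded by $KQ$.

Call a random variable *$\zeta$-regular* if its values lie in $(-\frac12,\frac12)$, are at least $c2^{-\zeta L}$ apart, and each have probability at most $2^{-\lambda\zeta L}$. The Diophantine bound shows that $2^{-L}X_k$ is $\xi_k$-regular, which also gives the power constraint. Likewise, $2^{-L}T_i$ is $\kappa_i$-regular for $i\in\{1\}\cup\mathcal I$. Its probability bound is inherited from one independent summand, namely $X_2$ if $i=1$ and $X_1$ otherwise.

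The upper bounds in (14) follow by counting values and by monotonicity. For $i=e$ in model EU, we also use the power constraint.

Consider the lower bounds for $i\in\{1\}\cup\mathcal I$ and nonempty $\mathcal T$. If $i=1$ or $1\in\mathcal T$, a single input already gives $\lambda\kappa_iL-O(1)$. Otherwise, by monotonicity, we may assume $|\mathcal T|\le u-1$. The part of (16) coming from $\mathcal T$ determines the polynomials $\sum_{k\in\mathcal T}a_{ikj}U_k$ for all $j$. The matrix $(a_{ikj})_{j,k\in\mathcal T}$ has distinct indeterminates as entries, and so has full column rank. Hence that part determines $(U_k)_{k\in\mathcal T}$. Its values are at least $c2^{\alpha L}$ apart, so $f_i(\mathcal T)\ge\lambda\xi(\mathcal T)L-O(1)$.

The remaining bounds concern uncertain combinations. For at most $K$ independent $\zeta_j$-regular variables and $0\le\tau\le L$,

$$\pi_\tau\le\prod_j O\big(\max\{1,2^{\zeta_jL-\tau}\}\big)\,2^{-\lambda\zeta_jL}.$$

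Since $\sum_j\min\{\tau,\zeta_jL\}\ge\min\{\tau,L\sum_j\zeta_j\}$, it follows that

$$-\log\pi_\tau+L-\tau\ge L\min\Big\{1,\sum_j\zeta_j\Big\}-(1-\lambda)KL-O(1).$$

Now use Lemma 6 with $N=1$ and $\rho=L$. Applied to $2^{-L}(h_{ii}X_i+T_i)$, it gives the bound needed for (15). Applied to $2^{-L}\sum_{k\in\mathcal T}h_{ek}X_k$, it gives the lower bound in (14) for model EU. All errors are at most $(1-\lambda)KL+O(\log L)$, and $\lambda\to1$ as $m\to\infty$. ∎

Every $\xi_k$, and every quantity $\min\{\kappa_i,\xi(\mathcal T)\}$ in (14), is affine in $\alpha$ on each interval $[\frac1{u+1},\frac1u]$. Using the designs for $u$ and $u+1$ in suitable fractions of the time slots therefore gives (14) and (15) for any $\alpha\in(0,\frac12]$, with $f_i$ replaced by its time average.

*F. Secrecy Pre-coding*

Let $\eta\ge0$ satisfy (4). Relabel the users so that $\eta_1$ is largest, and take $\alpha=\alpha(\eta)$. Then $\alpha>0$, since (4) excludes $\eta_1=1$. Also $\eta_k\le\xi_k$ for all $k$, by (3). Choose the message and randomization rates

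$$R_k=(\eta_k-6\delta)^+L,\qquad R_k^x=(\xi_k-\eta_k+3\delta)L.$$

As in [1], user $k$ generates $2^{nR_k}$ bins of $2^{nR_k^x}$ codewords each, and sends a uniformly chosen codeword from the bin of its message. All codeword symbols are drawn independently from the distributions of Section VI.E.

If $R_k>0$, then (14) and (15) give

$$R_k+R_k^x=(\xi_k-3\delta)L<f_k(\mathcal K)-f_k(\mathcal K-k).$$

The right side is the time average of $I(X_k;Y_k\mid G)$. Receiver $k$ therefore decodes reliably while treating interference as noise. If $R_k=0$, it has nothing to decode.

For secrecy, fix an eavesdropping node $i$ and let $\mathcal A=\mathcal K-i$. Give the node $\tilde{\mathbf Y}=(G,\sum_{k\in\mathcal A}h_{ik}\mathbf X_k+\mathbf Z_i)$, which can only increase the leakage. By (4) and (13), $\xi(\mathcal A)-\eta(\mathcal A)\ge\kappa_i$. Hence, for every nonempty $\mathcal S\subseteq\mathcal A$,

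$$R^x(\mathcal S)\ge L\big[(\kappa_i-\xi(\mathcal A\setminus\mathcal S))^++3\delta\big]>f_i(\mathcal A)-f_i(\mathcal A\setminus\mathcal S).\tag{17}$$

These are the resolvability conditions for a multiple access channel [17]. We include the standard argument that they suffice, in the style of [18].

Let $\imath_{\mathcal S}=\log\frac{p(\tilde{\mathbf Y}\mid\mathbf X_{\mathcal S})}{p(\tilde{\mathbf Y})}$ be the information density under the codeword distribution. The ratio $\imath_{\mathcal S}/n$ converges in $L^1$ to the right side of (17). With $\mathcal C$ denoting the codebooks,

$$I(W_{\mathcal A};\tilde{\mathbf Y}\mid\mathcal C)\le\mathbb E\log\frac{p(\tilde{\mathbf Y}\mid W_{\mathcal A},\mathcal C)}{p(\tilde{\mathbf Y})}.$$

The ratio on the right is an average over tuples of randomization indices. The tuples that agree with the transmitted one exactly on $\mathcal S$ form a fraction at most $2^{-nR^x(\mathcal S)}$ of the total. Averaged over the untransmitted codewords, each contributes $2^{\imath_{\mathcal S}}$. Jensen's inequality and (17) give

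$$I(W_{\mathcal A};\tilde{\mathbf Y}\mid\mathcal C)\le\mathbb E\log\Big(1+\sum_{\mathcal S\ne\emptyset}2^{\imath_{\mathcal S}-nR^x(\mathcal S)}\Big)\le K+\sum_{\mathcal S\ne\emptyset}\mathbb E\big(\imath_{\mathcal S}-nR^x(\mathcal S)\big)^+=o(n).$$

Some choice of codebooks therefore meets all the reliability and secrecy conditions at once. Only countably many null sets of known gains have been excluded. Letting $P\to\infty$ and then $\delta\to0$ proves achievability in Theorems 1, 3 and 4. ∎
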